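\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}

\begin{document}

\title{\Large\bf Quadratic Control Lyapunov Functions for Planar Single Input Bilinear Systems with Controllable Linear Part: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tibken, Lehn and Hofer studied which two dimensional bilinear systems with one input and a controllable linear part have a quadratic control Lyapunov function. Their method parameterizes each type of conic section separately and relies on computer algebra. We obtain the complete classification, and the theorem displayed in their paper, by rescaling a vector and reading off the entries of one $2\times2$ matrix. The proof is self-contained and gives an explicit function whenever one exists. It also shows that an exceptional case admitted in the original paper has to be removed. A flow diagram and two examples illustrate the result.
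\end{abstract}

\section{Introduction}

Consider the bilinear system
\begin{equation}\label{sys}
\dot x=Ax+(Nx+b)u,\qquad x\in\mathbb R^2,\quad u\in\mathbb R,
\end{equation}
with real $2\times2$ matrices $A$ and $N=(n_{ij})$ and a real vector $b$. For $P=P^T>0$ put
\[
A_p=A^TP+PA,\qquad N_p=N^TP+PN,
\]
\[
Y(x)=x^TA_px,\qquad q(x)=x^TPNx=\tfrac12x^TN_px,\qquad \ell(x)=b^TPx .
\]
The derivative of $V(x)=x^TPx$ along (\ref{sys}) is $\dot V=Y+2u(q+\ell)$. One calls $V$ a control Lyapunov function (CLF) if at every $x\ne0$ some $u$ makes $\dot V$ negative. This is the same as the design condition
\begin{equation}\label{design}
Y(x)<0\quad\text{for all }x\in M:=\{x\neq0\mid q(x)+\ell(x)=0\}.
\end{equation}
The feedback constructions of Artstein \cite{artstein}, Sontag \cite{sontag} and Gutman \cite{gutman} start from this condition.

Tibken, Lehn and Hofer \cite{tlh} asked when (\ref{design}) can be met, assuming that $\{A,b\}$ is controllable. We make the same assumption throughout. Neither a linear change of coordinates nor a positive factor in $P$ affects the question, so we may take
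\begin{equation}\label{normal}
A=\begin{pmatrix}0&1\\-a_0&-a_1\end{pmatrix},\quad
b=\begin{pmatrix}0\\1\end{pmatrix},\quad
P=\begin{pmatrix}1&p_1\\p_1&p_2\end{pmatrix},\quad
X:=p_2-p_1^2>0 .
\end{equation}
Then $\ell(x)=p_1x_1+p_2x_2$, and the line $\ell=0$ is spanned by $v=(-p_2,p_1)^T$. Multiplying out, and using $Pv=(-X,0)^T$, gives
\begin{equation}\label{Ap}
A_p=\begin{pmatrix}-2a_0p_1&1-a_1p_1-a_0p_2\\1-a_1p_1-a_0p_2&2(p_1-a_1p_2)\end{pmatrix},
\qquad Y(v)=-2p_1X .
\end{equation}

The analysis in \cite{tlh} begins with a Lagrange multiplier argument and then splits according to the signature of $N_p$. For $N_p>0$ it maps $M$ to a circle by a Cholesky factor, parameterizes the circle, and factors a quartic with the help of computer algebra. The outcome for the other signatures is recorded in a flow diagram, without the computations. We are not aware of a later proof of this classification.

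The closest later tool is the S-lemma with equality of Xia, Wang and Sheu \cite[Theorem~3]{xws}. For $N_p\neq0$ it derives from (\ref{design}) a number $\mu$ with $Y+\mu(q+\ell)\le0$ everywhere, and the linear terms force $\mu=0$. Thus the inequality $A_p\le0$ found below also follows from their theorem, whose proof is a much longer case analysis. For $b=0$, which is not our setting, Hanna, Hoischen, Hirche and Lederer \cite{hhhl} relate quadratic CLFs to constant stabilizing inputs by semidefinite programming.

None of these results is used here. We use only the classical idea of projecting a conic from one of its points, here the origin. The sign of $Y$ is constant on every punctured line through that point, so the signature of a nonzero $N_p$ plays no role. Sections \ref{nec} and \ref{suf} contain the whole proof. Section \ref{flow} arranges the result as a flow diagram and compares it with \cite{tlh}, and Section \ref{ex} gives the examples.

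\section{Necessary Condition}\label{nec}

Let $P$ satisfy (\ref{design}). We show that at least one of the following holds:
\begin{enumerate}
\item[(a)] $a_0>0$ and $a_1>0$, that is, $A$ is asymptotically stable;
\item[(b)] $N=0$, or else $\operatorname{trace}N=0$, $\det N>0$ and $n_{11}n_{21}<0$;
\item[(c)] $a_0=0$, $a_1>0$ and $a_1n_{11}+n_{21}=0$.
\end{enumerate}

\paragraph{The case $N_p\ne0$.}
If $q(x)\ell(x)\ne0$, put $s=-\ell(x)/q(x)\ne0$. Then $q(sx)+\ell(sx)=s\,(sq(x)+\ell(x))=0$, so $sx\in M$. Since $Y(sx)=s^2Y(x)$, we obtain
\begin{equation}\label{key}
q(x)\ell(x)\ne0\quad\Longrightarrow\quad Y(x)<0 .
\end{equation}
The polynomial $q\ell$ is not identically zero, so $Y$ is negative on a dense set. Hence
\begin{equation}\label{semi}
A_p\le0,\qquad A_p\neq0 .
\end{equation}
From $Y(v)$ and the diagonal of $A_p$ in (\ref{Ap}) we now read off
\begin{equation}\label{signs}
p_1\ge0,\qquad a_0p_1\ge0,\qquad a_1p_2\ge p_1 .
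\end{equation}
Recall that $p_2>0$. If $a_0p_1>0$, these inequalities give (a).

If $a_0p_1=0$, the semidefinite matrix $A_p$ has a zero first diagonal entry, so its first row and column vanish. Thus $a_1p_1+a_0p_2=1$. The remaining entry is negative by (\ref{semi}), so $a_1>0$. For $p_1=0$ we get $a_0=1/p_2>0$, which is (a) again. For $p_1>0$ we get $a_0=0$ and $p_1=1/a_1$. The vector $e_1=(1,0)^T$ then has $Y(e_1)=0$ and $\ell(e_1)=p_1\ne0$, so (\ref{key}) forces
\begin{equation}\label{qe}
0=q(e_1)=n_{11}+n_{21}/a_1 .
\end{equation}
This is (c).

\paragraph{The case $N_p=0$.}
Here $M$ consists of the nonzero multiples of $v$, so by (\ref{Ap}) the design condition is equivalent to $p_1>0$. The equation $N_p=0$ says that $PN$ is skew symmetric. Equivalently, $N$ is a multiple of $P^{-1}\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, that is,
\begin{equation}\label{skew}
N=\kappa\begin{pmatrix}-p_1&-p_2\\1&p_1\end{pmatrix}\quad\text{for some }\kappa\in\mathbb R .
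\end{equation}
A matrix of this form has
\begin{equation}\label{inv}
\operatorname{trace}N=0,\qquad \det N=\kappa^2X,\qquad n_{11}n_{21}=-\kappa^2p_1 ,
\end{equation}
and (b) follows.

\section{Sufficient Conditions}\label{suf}

For each of the three conditions we write down a suitable $P$. Under (a) take
\begin{equation}\label{Pa}
p_1=\frac{a_1}{a_1^2+2a_0},\qquad p_2=\frac{2}{a_1^2+2a_0}.
\end{equation}
Then $X=(a_1^2+4a_0)/(a_1^2+2a_0)^2>0$. By (\ref{Ap}), $Y(x)=-2p_1(a_0x_1^2+x_2^2)$, which is negative for every $x\ne0$.

Under (b) take
\begin{equation}\label{Pb}
(p_1,p_2)=(1,2)\ \text{ if }N=0,\qquad
(p_1,p_2)=\Bigl(-\frac{n_{11}}{n_{21}},-\frac{n_{12}}{n_{21}}\Bigr)\ \text{ if }N\neq0 .
\end{equation}
Then (\ref{skew}) holds with $\kappa=n_{21}$. We have $X>0$ and $p_1>0$, by inspection if $N=0$ and by (\ref{inv}) otherwise. So $P>0$, $N_p=0$, and the design condition holds.

Under (c) take
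\begin{equation}\label{Pc}
p_1=\frac1{a_1},\qquad p_2=\frac1{a_1^2}+X\qquad\text{with any }X>0 .
\end{equation}
By (\ref{Ap}), $Y(x)=-2a_1Xx_2^2$, which is negative off the axis $x_2=0$. On that axis $q=0$ and $\ell=x_1/a_1$, so it contains no point of $M$. This completes the proof of the classification.

\medskip\noindent
{\bf Theorem 1} {\it Let $\{A,b\}$ be controllable and in the normal form (\ref{normal}). The system (\ref{sys}) has a quadratic CLF if and only if (a), (b) or (c) holds. In these cases a CLF is given by (\ref{Pa}), (\ref{Pb}) or (\ref{Pc}), respectively.}

\medskip
The theorem displayed in \cite[Section 3]{tlh} concerns the polynomial
\[
D=4p_1^2a_0+p_1^2a_1^2-2p_1p_2a_0a_1-2p_1a_1-2p_2a_0+p_2^2a_0^2+1 .
\]
By (\ref{Ap}), $D=-\det A_p$, so $D<0$ says that $A_p$ is definite. If also $p_1>0$ and $X>0$, then $Y(v)<0$, so $A_p$ is negative definite, and its diagonal gives $a_0>0$ and $a_1>0$. Conversely, under (a) the choice (\ref{Pa}) has $p_1>0$, $X>0$ and $A_p<0$.

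Finally, suppose that $P$ satisfies (\ref{design}) and $N_p$ is definite. Then (\ref{qe}) is impossible, so the first case of Section \ref{nec} ends in (a). We have therefore recovered the theorem of \cite{tlh}, with its stability conclusion extended to every definite $N_p$.

\medskip\noindent
{\bf Theorem 2} {\it Real numbers $p_1>0$ and $p_2>p_1^2$ with $D<0$ exist if and only if $a_0>0$ and $a_1>0$. If $\{A,b\}$ is controllable and (\ref{sys}) has a quadratic CLF for which $N_p$ is positive or negative definite, then $A$ is asymptotically stable.}

\section{Flow Diagram}\label{flow}

Figure \ref{fig} presents Theorem 1 as a design procedure.

\begin{figure}[ht]
\centering
\newcommand{\testbox}[1]{\fbox{\parbox{7.2cm}{\centering #1}}}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccl}
\testbox{$a_0>0$ and $a_1>0$?}&$\xrightarrow{\ \text{yes}\ }$&\fbox{$P$ from (\ref{Pa})}\\
$\downarrow$ no&&\\
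\testbox{$N=0$, or else\\ $\operatorname{trace}N=0$, $\det N>0$ and $n_{11}n_{21}<0$?}&$\xrightarrow{\ \text{yes}\ }$&\fbox{$P$ from (\ref{Pb})}\\
$\downarrow$ no&&\\
\testbox{$a_0=0$, $a_1>0$ and $a_1n_{11}+n_{21}=0$?}&$\xrightarrow{\ \text{yes}\ }$&\fbox{$P$ from (\ref{Pc})}\\
$\downarrow$ no&&\\
\testbox{There is no quadratic CLF.}&&
\end{tabular}
\caption{Choice of $P$ for a system in the normal form (\ref{normal}).}\label{fig}
\end{figure}

We compare this with the tests of the original diagram as they are listed in \cite[Section 5]{tlh}. Apart from the linear case $N=0$, all our tests occur in that list. The list also contains an equation for $X$ and the test $a_1n_{11}+n_{21}>0$. The equation is not needed, because every $X>0$ works in (\ref{Pc}). The inequality yields no further systems: by Theorem 1, if $a_0=0$ and (b) fails, a quadratic CLF requires $a_1n_{11}+n_{21}=0$.

Once $P$ is known, Sontag's formula \cite{sontag} supplies a feedback. If $A_p\le0$, which by (\ref{semi}) is automatic for a CLF with $N_p\ne0$, Gutman's law \cite{gutman}
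\begin{equation}\label{gut}
u=-\alpha\,(q(x)+\ell(x)),\qquad \alpha>0,
\end{equation}
already gives global asymptotic stability. Indeed, $\dot V=Y-2\alpha(q+\ell)^2$ is a sum of two nonpositive terms, and by (\ref{design}) they vanish together only at $x=0$.

\section{Examples}\label{ex}

Both examples have $a_0=0$ and $a_1=1$. The first, taken from \cite{tlh}, has $N=\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$.
\begin{enumerate}
\item Condition (a) fails because $a_0=0$.
\item Condition (b) fails because $\operatorname{trace}N=2$.
\item Condition (c) holds, so we may take $p_1=1$ and $p_2=1+X$ with any $X>0$.
\item The feedback (\ref{gut}) is $u=-\alpha\,[(2-X)x_1x_2+(2+X)x_2^2+x_1+(1+X)x_2]$.
\end{enumerate}
For $X=2$ this is the controller of \cite{tlh}. The global asymptotic stability observed there in simulation holds for all $\alpha>0$ and $X>0$.

The second example explains why Theorem 2 has no exception. In \cite[eq.~(36)]{tlh} the values $a_0=0$, $a_1=1/p_1$ are admitted when $N_p=L^TL>0$ with $L=\left(\begin{smallmatrix}l_1&l_2\\0&l_3\end{smallmatrix}\right)$ and $p_1l_2=p_2l_1$. These requirements are met by
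\[
N=\begin{pmatrix}0&-1\\1&3\end{pmatrix},\qquad
P=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
L=\sqrt2\begin{pmatrix}1&2\\0&1\end{pmatrix}.
\]
However, $x^*=(-1,0)^T$ satisfies $Ax^*=0$ and $Nx^*+b=0$. It is an equilibrium for every input, so this system has no CLF of any kind. The point $x^*\in M$ corresponds to $t=\infty$ in the rational parameterization \cite[eq.~(21)]{tlh}, which therefore misses it.

\section{Conclusions}

For planar single input bilinear systems with controllable linear part, a quadratic CLF exists exactly in the cases (a), (b) and (c). The proof rests on the implication (\ref{key}): unless $N_p=0$, negativity of $Y$ on the conic spreads by scaling to a dense subset of the plane. This step replaces the multiplier argument, the Cholesky transformation, the quartic and the separate treatment of ellipses, parabolas and hyperbolas in \cite{tlh}, and it needs no S-lemma. The problem, the normalization and the tests in the classification are due to Tibken, Lehn and Hofer. The present contribution is a short proof covering all cases, together with the removal of the exceptional case for definite $N_p$.

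\begin{thebibliography}{9}

\bibitem{artstein} Z.~Artstein, ``Stabilization with relaxed controls'', {\it Nonlinear Analysis}, Vol.~7, pp.~1163--1173, 1983.

\bibitem{sontag} E.~D.~Sontag, ``A `universal' construction of Artstein's theorem on nonlinear stabilization'', {\it Systems \& Control Letters}, Vol.~13, pp.~117--123, 1989.

\bibitem{gutman} P.-O.~Gutman, ``Stabilizing controllers for bilinear systems'', {\it IEEE Transactions on Automatic Control}, Vol.~26, pp.~917--922, 1981.

\bibitem{tlh} B.~Tibken, F.~Lehn and E.~P.~Hofer, ``Quadratic control Lyapunov functions for bilinear systems'', arXiv:math/9906145, 1999.

\bibitem{xws} Y.~Xia, S.~Wang and R.-L.~Sheu, ``S-lemma with equality and its applications'', {\it Mathematical Programming}, Vol.~156, pp.~513--547, 2016; arXiv:1403.2816.

\bibitem{hhhl} S.~L.~N.~A.~Hanna, N.~Hoischen, S.~Hirche and A.~Lederer, ``On the existence of quadratic control Lyapunov functions for Koopman-operator based bilinear systems'', arXiv:2604.09267, 2026.

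\end{thebibliography}

\end{document}
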